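# Optimal Learning Exponents for the Repeated Power Control Game in Cognitive Radio Networks with Four or More Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cognitive radio (CR) users with finitely many power levels must learn an equilibrium from their own rates and from the aggregate interference reported by primary users (PUs). Zhou, Chang and Copeland proposed a reinforcement scheme aimed at the equilibrium of least norm, with almost sure squared error $o(t^{-v})$ for every $v<1/3$. This paper determines the best exponent that any rule can guarantee for $N\ge4$ users. We assume channels with fixed means and a second-moment mixing bound, and synchronized users who are each audible at some PU. Constants may depend on the network and the sample path. For the least-norm equilibrium the optimal exponent is $2/N$, so every $v<1/3$ can be guaranteed if and only if $N\le6$. If any equilibrium with common interference prices is acceptable, the optimal exponent is $1/2$. It rises to $2/3$ when users observe one another's powers. The impossibility results hold in specially tuned on-off networks with arbitrarily weak cross gains, and they allow arbitrary signalling through transmit powers. The matching algorithm needs neither diagonal concavity nor uniqueness, but it is not computationally efficient.**

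***Index Terms*—Cognitive Radio, Power Control, Repeated Games, Nash Equilibrium, Learning Rate, Lower Bounds, Information Complexity.**

## I. Introduction

A CR user that shares spectrum with PUs sees little of its network. It can measure its own rate and overhear the total interference reported by each PU, but it knows neither the channel gains nor the powers of its rivals. Zhou, Chang and Copeland [1] modelled this situation as a constrained repeated game and applied a regularized Bush–Mosteller scheme. Their Theorem 4 identifies the limit as the equilibrium of least norm. Their Theorem 6 gives squared error $o(t^{-v})$ for all $v<1/3$, whatever the number of users. The analysis assumes diagonal concavity, which their Lemma 2 asserts whenever cross gains are weak.

We ask how far this exponent can be improved by any learning rule. For $N\ge4$ users, under Assumptions 1 and 2 below, the suprema of the exponents that can be guaranteed in every network are as follows.

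| Information of a user | Some equilibrium | Least-norm equilibrium |
|---|---|---|
| Own power, own rate, PU feedback (as in [1]) | $1/2$ | $2/N$ |
| Also the past powers of all users | $2/3$ | $2/N$ |

Each number has a short explanation. Suppose that the mixed strategies near time $t$ stay within $\varepsilon$ of their limit.

1) A profile at which all users deviate has probability about $\varepsilon^N$. It may hide a better equilibrium, so it must be played infinitely often. This gives $\varepsilon^2\approx t^{-2/N}$.

2) An unused power level is tried about $t\varepsilon$ times, and its payoff may be needed to accuracy $\varepsilon$. This gives $\varepsilon^2\approx t^{-2/3}$.

3) By perturbing their strategies, users can exchange about $t\varepsilon^2$ bits. The equilibrium may depend on a correlation between one user's rate and the others' powers, which takes $\varepsilon^{-2}$ bits to estimate. This gives $\varepsilon^2\approx t^{-1/2}$.

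We construct power control networks in which each obstruction occurs, and an algorithm that meets all three limits.

Section II reviews earlier work. Sections III and IV give the model and the main theorem, and Section V describes the equilibria. Sections VI and VII present and analyze the algorithm. Section VIII proves the lower bounds, with one proof deferred to the Appendix. Section IX concludes.

## II. Related Works

The scheme and exponent of [1] go back to Poznyak and Najim [2]. Later payoff-based methods for shared constraints, such as [3], rely on convex game structure.

The closest rate results concern zero-sum matrix games with bandit feedback. Cai et al. [4] obtained a last-iterate duality gap of order $t^{-1/8}$. Fiegel et al. [5], [6] improved this to $\tilde O(t^{-1/4})$. The paper [5] also states a $t^{-1/4}$ lower bound in $L^2$, for guarantees that are uniform over a family of games. Its authors note that uncoupled play is hard to formalize, because players can pass bits through their strategies. Hait et al. [7] reach $\tilde O(t^{-1/2})$ when actions are observed. Cheng et al. [8] find a sharp almost sure rate for known two-action games under a regret constraint.

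For general games, Foster and Young [9] introduced learning by hypothesis testing. Germano and Lugosi [10] proved almost sure convergence in generic games, and Pradelski and Young [11] selected efficient pure equilibria.

The present work differs in three ways: 1) it gives a polynomial almost sure rate in distance for every game of the model, including degenerate general-sum games; 2) its lower bounds hold with probability one in fixed networks, so network-dependent constants cannot evade them; 3) its bound for hidden powers accounts for all signalling. These results concern distance and do not imply lower bounds on the duality gap.

Several tools are borrowed. Testing a countable list of closed hypotheses is in the spirit of [9], [12]. Sending channel estimates by power modulation appears in [13], and the quadratic information cost of a small perturbation is familiar from covert communication [14]. The bound $1/2$ uses an inequality of Hadar et al. [15], which builds on [16]. Theorem 3 uses an incomplete-learning argument of the kind in [17]. Lemma 4 follows Le Cam's treatment of superefficiency [18], and the feedback cycle in Lemma 5 resembles Jordan's game [19].

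## III. Repeated Constrained Power Control Game

### A. System Model

There are $N$ CR users and $M$ PUs. User $k$ has a finite set $A_k\subset[0,\infty)$ of at least two power levels, and $A=\prod_kA_k$. If the profile $a\in A$ is used in slot $t$, user $k$ obtains the rate $r_k^t(a)$ and PU $l$ reports the interference $\eta_l^t(a)$. All users hear the same reports.

Write $w^t(a)\in\mathbb R^{N+M}$ for these numbers, and call $w^t=(w^t(a))_{a\in A}$ a *table*. The process $(w^t)$ is independent of the users' randomization.

*Assumption 1:* There are an unknown table $w=(r_k(a),\eta_l(a))$ and an unknown $V<\infty$ such that, for all $s\ge0$ and $L\ge1$, conditionally on $w^1,\dots,w^s$,

$$E\|w^{s+1}\|^2\le V,\qquad E\Big\|\sum_{t=s+1}^{s+L}(w^t-w)\Big\|^2\le VL .$$

This is a quantitative replacement for the stationarity on average assumed in [1]. It covers i.i.d. channels of finite variance and irreducible finite-state Markov fading.

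*Assumption 2:* The mean interference is $\eta_l(a)=\sigma_l+\sum_kg_{kl}a_k$, where $g_{kl}\ge0$ and $\sum_lg_{kl}>0$ for every $k$. Some profile meets all the interference limits $C_l$.

### B. Repeated Game Behavior

The users share a clock and know their indices, the power sets and the limits. In slot $t$ they draw their powers independently from mixed strategies $p_k^t$, using fresh private coins. They also hold a price vector $\lambda^t$. Put $z^t=(p^t,\lambda^t)$.

A rule is *distributed* if user $k$ computes $p_k^t$ and $\lambda^t$ from its own past powers, its own past rates and the past PU reports. It is *informed* if the past powers of all users are also available, and *centralized* if all past rates are available too. Rules are arbitrary measurable maps. The lower bounds also allow a random seed shared before play; the algorithm uses none.

*Lemma 1:* Suppose that a fixed product distribution $p$ is played in slots $s+1,\dots,s+L$, where $p$ and $L$ are determined by the past. For $p(a)>0$ define

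$$\hat w(a)=\frac1{Lp(a)}\sum_{t=s+1}^{s+L}\mathbf 1\{a^t=a\}\,w^t(a).\tag{1}$$

Given the past, $E\|\hat w(a)-w(a)\|^2\le 2V/(Lp(a))$. Moreover, the block average of $w^t(a^t)$ has mean squared error at most $2V|A|/L$ about $\sum_ap(a)w(a)$.

*Proof:* The error in (1) is the sum of $L^{-1}\sum_t(w^t(a)-w(a))$ and $L^{-1}\sum_t(\mathbf 1\{a^t=a\}/p(a)-1)w^t(a)$. Given all the tables, the summands of the second term are independent and centered. The two terms are therefore orthogonal, with second moments at most $V/L$ and $V/(Lp(a))$. The block average equals $\sum_ap(a)\hat w(a)$, so Jensen's inequality gives the last claim. ■

## IV. Equilibrium and Learning Rate: Problem Statement

Let $U_k(p)$ and $Q_l(p)$ be the expectations of $r_k(a)$ and $\eta_l(a)$ under $p$.

*Definition 1:* A pair $z=(p,\lambda)$ is an *equilibrium* if each $p_k$ maximizes $U_k(\cdot,p_{-k})-\sum_l\lambda_lQ_l(\cdot,p_{-k})$ and, for all $l$,

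$$\lambda_l\ge0,\qquad Q_l(p)\le C_l,\qquad \lambda_l(C_l-Q_l(p))=0.$$

It is a *least-norm equilibrium* if it minimizes $\|p\|^2+\|\lambda\|^2$ among equilibria.

All users face the same prices, as in the algorithm of [1]. These are Rosen's normalized equilibria [20] with equal weights.

*Definition 2:* An exponent $v$ is *attainable* for $N$ users if, for all power sets and limits, one rule has the following property. In every environment satisfying Assumptions 1 and 2, almost surely there is an equilibrium $z^*$ of the required kind with $\|z^t-z^*\|^2=O(t^{-v})$. Both $z^*$ and the implied constant may be random. The *optimal exponent* is the supremum of the attainable $v$.

*Theorem 1:* Let $N\ge4$.

1) For a least-norm equilibrium, the optimal exponent is $2/N$ for distributed, informed and centralized rules.

2) For an arbitrary equilibrium, it is $1/2$ for distributed rules and $2/3$ for informed and centralized rules.

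Attainability is Theorem 2. The matching limits are Theorems 3–5.

## V. Properties of the Equilibria

### A. Existence and Diagonal Concavity

By Assumption 2, the feasible profiles form a nonempty polytope. Rosen's fixed point argument [20] gives a feasible $p$ that maximizes $q\mapsto\sum_kU_k(q_k,p_{-k})$ over this polytope. Linear programming duality then supplies $\lambda$. The equilibrium set of any table is closed, so it has an element of least norm whenever it is nonempty.

*Remark 1:* Lemma 2 of [1] is derived after moving the expectation over powers inside the logarithm. The actual expected rate is multilinear in $p$, and is never strictly diagonally concave. For on-off powers, the Jacobian of the pseudo-gradient has zero diagonal and nonpositive entries. Its weighted symmetrization is thus negative semidefinite only if there is no cross interference. Our examples therefore leave Theorems 5 and 6 of [1] untouched as statements conditional on diagonal concavity. They limit what can hold for all networks with weak interference.

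### B. Local Descriptions of Equilibria

Let $S=\prod_kS_k$ with $\emptyset\ne S_k\subseteq A_k$. Call $a$ *local to $S$* if $a_k\notin S_k$ for at most one $k$. Let $u_S$ denote the restriction of a table $u$ to these profiles, and write $K_S=\{u_S:u\in K\}$. Whether a pair with support $S$ is an equilibrium of $u$ depends only on $u_S$.

*Lemma 2:* There are maps $\phi_S$ and a countable family of *hypotheses* $(S,K)$, each $K$ a nonempty compact set of tables, such that:

(a) $\phi_S$ is Lipschitz on $K_S$, and $\phi_S(u_S)$ is an equilibrium of $u$ with support exactly $S$ whenever $u_S\in K_S$;

(b) this equilibrium has least norm whenever $u\in K$;

(c) every table that has an equilibrium lies in some $K$.

*Proof:* We use three standard facts [21]. Sets defined by first-order formulas over the real field are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map splits into finitely many embedded $C^1$ manifolds on which the map is $C^1$. By the last fact, that domain is a countable union of compact sets on which the map is Lipschitz.

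Let $D_S$ consist of those $u_S$ whose equilibria with support exactly $S$ include one of smallest norm among them. Let $\phi_S$ select such an equilibrium semialgebraically. Write $D_S=\bigcup_iD_{S,i}$, with $D_{S,i}$ compact and $\phi_S$ Lipschitz on it.

Let $B_S$ be the set of tables $u$ for which $u_S\in D_S$ and $\phi_S(u_S)$ is a least-norm equilibrium of $u$. It is semialgebraic, hence a countable union of compact sets $B_{S,j}$. Take all nonempty sets $K=\{u\in B_{S,j}:u_S\in D_{S,i}\}$. They satisfy (a) and (b). If a least-norm equilibrium of $u$ has support $S$, then $u\in B_S$, which proves (c). ■

Thus the position of an equilibrium requires accurate estimates only at local profiles. The remaining profiles are needed only to test membership in a closed set, and consistent estimates suffice for that.

## VI. Learning Algorithm

Fix $\alpha>0$ and put $\varepsilon_n=2^{-\alpha n}$. Epoch $n$ consists of the slots $2^n\le t<2^{n+1}$. During an epoch the users hold a common base profile $q$. Its first half is used for sampling and its second half for signalling.

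### A. Signalling through the PU Feedback

User $k$ sends one bit using $2n+1$ pairs of blocks, each block of length $\ell_n$. For the bit 1, it plays $(1-\varepsilon_n)q_k$ plus mass $\varepsilon_n$ on its highest power in the first block of each pair. In the second block it puts that mass on its lowest power. For the bit 0 it reverses the order. The other users play $q$.

Each pair votes according to which block has the larger average of $\sum_l\eta_l^t(a^t)$, and the majority is the decoded bit. All users, including the sender, act on the decoded bits and read malformed messages in a fixed way. They therefore agree even after a decoding error. Messages have fixed lengths, and $\ell_n$ is the largest block length for which they fit into the half epoch.

### B. Surveying a Profile

A *survey* makes the estimate (1) common knowledge, for a profile $a$ and a past block played with distribution $p$.

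A user $k$ with the smallest $p_k(a_k)$ lists the slots of the block in which it used $a_k$. The list is padded or truncated to $\lceil n^22^{n/2}\rceil$ entries. Every other user $j$ sends one bit per entry, stating whether it used $a_j$. Everyone now knows when $a$ was played and can compute the interference components of (1). Finally each user sends its own rate component, clipped to $[-2^n,2^n]$ and rounded to accuracy $2^{-n}$.

A survey takes $O(n^32^{n/2})$ bits. Informed users need only the final step, which takes $O(n)$ bits.

### C. The Procedure

Fix a sequence in which every hypothesis of Lemma 2 occurs infinitely often. The common state is a hypothesis $(S,K)$ and a point $y\in K_S$. It is left unchanged in the finitely many early epochs in which the schedule does not fit.

**Algorithm 1**

*Step 1:* Set $(q,\lambda)=\phi_S(y)$, and use the prices $\lambda$ throughout the epoch. In the first half, play $p_k=(1-\varepsilon_n)q_k+\varepsilon_n\,\mathrm{Unif}(A_k)$.

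*Step 2:* Survey each $a$ local to $S$ on the first $\lceil2^{n/2}/\min_kp_k(a_k)\rceil$ slots of the epoch. Informed users use the whole first half instead. Call the result $\hat w_S$, and test whether $\operatorname{dist}(\hat w_S,K_S)\le\varepsilon_n$.

*Step 3 (least-norm target only):* Survey every $a\in A$ on the first half of epoch $\lfloor n/2\rfloor$. Call the result $\tilde w$, and test whether $\operatorname{dist}(\tilde w,K)\le1/n$.

*Step 4:* If no test fails, replace $y$ by the lexicographically first nearest point of $K_S$ to $\hat w_S$. Otherwise move to the next hypothesis, with a preassigned $y$.

Step 3 uses an old epoch because its entire record is short enough to be transmitted now.

## VII. Convergence Analysis and Learning Rate

*Lemma 3:* Let $\alpha<1/4$ for distributed users, or $\alpha<1/3$ for informed users. Almost surely, only finitely many epochs contain a decoding error or a truncated list.

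*Proof:* For large $n$ we have $\ell_n\ge c\,2^{n/2}/n^4$ in the distributed case and $\ell_n\ge c\,2^n/n^2$ in the informed case, with $c>0$. Hence $\ell_n\varepsilon_n^2\to\infty$.

The values of $\sum_lQ_l$ in the two blocks of a pair differ by $\varepsilon_n(\max A_k-\min A_k)\sum_lg_{kl}$. By Lemma 1 and Chebyshev's inequality, each vote is wrong with conditional probability at most $\delta_n=O(1/(\ell_n\varepsilon_n^2))$. A majority is thus wrong with probability at most $2^{2n+1}\delta_n^{n+1}$. An epoch carries at most $2^n$ bits and $\delta_n\to0$, so the error probabilities are summable.

A list in Step 2 has expected length at most $2^{n/2}+1$, so it is truncated with probability $O(n^{-2})$. A list in Step 3 is never truncated. The Borel–Cantelli lemma completes the proof. ■

*Theorem 2:* Let $N$ be arbitrary and let Assumptions 1 and 2 hold. Take $\alpha<1/4$ for distributed users, or $\alpha<1/3$ for informed users. Without Step 3, Algorithm 1 almost surely satisfies $\|z^t-z^*\|^2=O(t^{-2\alpha})$ for some equilibrium $z^*$. If also $\alpha<1/N$ and Step 3 is used, the same holds with a least-norm equilibrium $z^*$.

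*Proof:* Fix a hypothesis $h=(S,K)$. By compactness, the probabilities that $\phi_S$ assigns to levels in $S$ are bounded below on $K_S$. While $h$ is held, every survey in Step 2 therefore has $Lp(a)\ge c_h2^{n/2}$ in the distributed case, and $Lp(a)\ge c_h2^n\varepsilon_n$ in the informed case.

By Lemma 1, the exact estimate (1) of $w_S$ then errs by more than $\varepsilon_n/2$ with probability $O(2^{-n/2}\varepsilon_n^{-2})$ or $O(2^{-n}\varepsilon_n^{-3})$, respectively. Both bounds are summable.

In Step 3 we have $p(a)\ge\varepsilon_{\lfloor n/2\rfloor}^N/|A|$. An error above $1/(2n)$ has probability $O(n^22^{-(1-N\alpha)n/2})$, which is summable too.

Clipping and rounding are negligible for large $n$. Apply Lemma 3, the Borel–Cantelli lemma and countability. Almost surely, every $h$ has an $n_h$ such that

$$\|\hat w_S-w_S\|\le\varepsilon_n,\qquad\|\tilde w-w\|\le1/n\quad\text{(if Step 3 is used)}\tag{2}$$

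in every epoch $n\ge n_h$ in which $h$ is held.

Some hypothesis has $w\in K$. If the users changed hypothesis infinitely often, they would enter this one after its $n_h$, and by (2) they would never leave it. Hence some hypothesis $(S,K)$ is eventually held forever.

For this final hypothesis, the tests and (2) give $\operatorname{dist}(w_S,K_S)\le2\varepsilon_n$ for all large $n$. Thus $w_S\in K_S$. With Step 3 we similarly obtain $w\in K$. By Lemma 2, $z^*=\phi_S(w_S)$ is an equilibrium of the required kind.

Finally, the projection in Step 4 gives $\|y-w_S\|\le2\varepsilon_n$. The map $\phi_S$ is Lipschitz on $K_S$, and every strategy used is within $O(\varepsilon_n)$ of the base profile. Hence $\|z^t-z^*\|=O(t^{-\alpha})$. ■

## VIII. Limits on the Learning Rate

### A. On-Off Networks

All examples have $A_k=\{0,1\}$, one PU, and an i.i.d. channel state with finitely many values. Rates follow the formula of [1] with unit bandwidth, SINR gap and noise, and are observed exactly:

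$$r_k^t(a)=\log_2\Big(1+\frac{G^t_{kk}a_k}{1+\sum_{j\ne k}G^t_{kj}a_j}\Big).$$

The mean report is $1+\sum_kg_ka_k$ with all $g_k>0$, and $C>1$. Assumptions 1 and 2 therefore hold. Fix any $\kappa>0$. Every example is *$\kappa$-weak*, meaning that $G_{kj}\le\kappa G_{kk}$ for $j\ne k$ in every state.

Let $x_k$ be the probability that user $k$ transmits, and let $R_k(x)$ be its mean rate when it does. Its *net gain* is $D_k=R_k-\lambda g_k$. In equilibrium, $D_k>0$ forces $x_k=1$ and $D_k<0$ forces $x_k=0$. In each example $R_k>0$ and the all-on profile is infeasible. Hence every equilibrium has $\lambda>0$ and a tight constraint. The lower bounds will use only the error in $x^t$.

Write $|\cdot|$ for the sum of the entries of a binary vector, and put

$$f(m)=\log_2\Big(1+\frac1{1+\kappa m}\Big)=\frac1{\ln2}\int_0^\infty e^{-\kappa ms}\,\frac{e^{-s}-e^{-2s}}s\,ds .$$

The integral shows that the forward differences of $f$ alternate in sign:

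$$(-1)^m\Delta^mf(0)=\sum_{\xi\in\{0,1\}^m}(-1)^{|\xi|}f(|\xi|)>0.\tag{3}$$

We say that user $k$ *hears* a set $J$ if $G_{kk}=1$ and $G_{kj}=\kappa\mathbf 1\{j\in J\}$. Its rate is then $a_kf(|a_J|)$. It has *fade $m$* if $G_{kk}=1/(1+\kappa m)$ and its cross gains vanish. Its rate is then $a_kf(m)$.

### B. The Least-Norm Equilibrium

*Theorem 3:* For every $N\ge2$ there are two $\kappa$-weak networks, labelled $+$ and $-$, with the following properties. The only equilibrium profile of network $-$ is $x^\circ=(0,1,\dots,1)$. Every centralized rule that almost surely converges to a least-norm equilibrium in network $+$ satisfies

$$\sum_t\|x^t-x^\circ\|^N=\infty\quad\text{almost surely in network }-.$$

In particular, no $v>2/N$ is attainable for the least-norm target.

*Proof:* The channel state is $\xi=(\xi_2,\dots,\xi_N)\in\{0,1\}^{N-1}$, with law

$$\Pr\nolimits_\pm(\xi)=2^{1-N}\big(1\pm\tfrac12(-1)^{|\xi|}\big).$$

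Set $G_{11}=1/(1+\kappa|\xi|)$ and $G_{1j}=\kappa(1-\xi_j)G_{11}$. The rate of user 1 is then $a_1f\big(\sum_{j\ge2}\max(\xi_j,a_j)\big)$.

Let $\bar R=2^{1-N}\sum_\xi f(|\xi|)$. Every other user has no cross gains, rate $\bar R/(N-1)$ when it transmits, and PU gain $g$. Take $g_1=(N-1)g$ and $C=1+g_1$, with deterministic reports. The tight constraint reads

$$x_1+\frac1{N-1}\sum_{j\ge2}x_j=1.\tag{4}$$

Let $e=(1,0,\dots,0)$. If $a_j=1$ for some $j\ge2$, the rates do not involve $\xi_j$, and the other coordinates of $\xi$ are uniform in both networks. The observations thus have the same law in both networks at every profile except $e$. At $e$, the mean rate of user 1 is $\bar R\pm d$, where $d>0$ by (3).

In network $-$ we have $R_1\le\bar R-d$. If $x_1>0$, then $\lambda g_1<\bar R$, so all other users transmit surely. This contradicts (4). Hence $x^\circ$ is the only equilibrium profile.

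In network $+$, let all users $j\ge2$ transmit with probability $s$. As $s$ goes from 0 to 1, $R_1$ moves from $\bar R+d$ to $f(N-1)<\bar R$. So $R_1=\bar R$ at some $s\in(0,1)$ that does not depend on $g$. Then $x=(1-s,s,\dots,s)$ and $\lambda=\bar R/g_1$ form an equilibrium, with squared norm

$$N-2Ns(1-s)+(\bar R/g_1)^2 .$$

Choose $g$ so large that this is below $N$. A pure profile has $\|p\|^2=N$, so the rule must satisfy $\Pr_+(x^t\to x^\circ)=0$.

Let $B$ be the event that the series in the statement converges. On $B$ we have $x^t\to x^\circ$, so $\Pr_+(B)=0$. Let $B_T$ be the part of $B$ on which $e$ is never played after slot $T$. The conditional probability of playing $e$ is at most $\|x^t-x^\circ\|^N$. By the conditional Borel–Cantelli lemma, $B=\bigcup_TB_T$ up to a null set.

The first $T$ slots have likelihood ratio at most $3^T$. After them, the observations in the two networks can be coupled to agree until $e$ is played. Therefore $\Pr_-(B_T)\le3^T\Pr_+(B_T)=0$, and so $\Pr_-(B)=0$. ■

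*Remark 2:* In network $+$, the profile $e$ is an equilibrium with sum rate $\bar R+d$, whereas $x^\circ$ has sum rate $\bar R$. The same limit thus applies to learning an equilibrium of maximum sum rate.

### C. From Indistinguishability to Almost Sure Bounds

The next two examples are families indexed by $\theta\in I=[1/4,3/4]$, with state probabilities continuous in $\theta$. Each network has a unique equilibrium. Its profile $x(\theta)$ satisfies $x_1(\theta)=\theta$ and $\|x(\theta)-x(\theta')\|_\infty=|\theta-\theta'|$.

Given $\alpha>0$, call a rule *$(\theta,\epsilon,t_0)$-confined* if $\|x^t-x(\theta)\|_\infty\le\epsilon t^{-\alpha}$ for all $t\ge t_0$ and all histories. Any rule can be confined by clipping each coordinate, and clipping requires no extra information.

*Condition $(\mathrm H_\alpha)$:* For every sufficiently small $\epsilon>0$ and every $t_0$, there is a $T_0$ with the following property. If $T\ge T_0$ and $|\theta'-\theta|\le\epsilon T^{-\alpha}$, then for every $(\theta,\epsilon,t_0)$-confined rule, the laws of $x_1^T$ in networks $\theta$ and $\theta'$ are within $\epsilon$ in total variation.

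*Lemma 4:* Suppose that $(\mathrm H_\alpha)$ holds for distributed, or for centralized, rules. Then every rule of that class satisfies, for almost every $\theta\in I$,

$$\limsup_{t\to\infty}t^{2\alpha}\|x^t-x(\theta)\|^2>0\quad\text{almost surely}.\tag{5}$$

*Proof:* Suppose not. Then there is a $\beta>0$ such that, on a set of $\theta$ of positive measure, the error is $o(t^{-\alpha})$ with probability above $\beta$. Fix a small $\epsilon<\beta/2$ and an integer $n>2/\beta$, and put $c=\epsilon/(3n)$. For some $t_0$, the event

$$E_\theta=\{\|x^t-x(\theta)\|_\infty\le ct^{-\alpha}\text{ for all }t\ge t_0\}$$

has $\Pr_\theta(E_\theta)>\beta$ on a set $\Theta$ of positive measure.

Translation is continuous in $L^1$. So for every large $T$, the set $\Theta$ contains a progression $\theta_i=\theta_0+3icT^{-\alpha}$, $0\le i<n$. Clip the rule to make it $(\theta_0,\epsilon,t_0)$-confined. On $E_{\theta_i}$ the clipping is inactive up to time $T$.

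The clipped rule therefore has $|x_1^T-\theta_i|\le cT^{-\alpha}$ with probability above $\beta$ in network $\theta_i$. By $(\mathrm H_\alpha)$, this event has probability above $\beta/2$ in network $\theta_0$. These $n$ events are disjoint, a contradiction. ■

It suffices to construct the families for four users. For $N>4$, add users with a fixed PU gain, no cross gains in either direction, and a very small constant rate. In equilibrium one of the first four users has $x_k<1$, which bounds $\lambda$ below uniformly in $\theta$. The added users are thus silent in every equilibrium.

### D. Observed Powers

*Theorem 4:* For every $N\ge4$ there is a family of $\kappa$-weak networks, each with a unique equilibrium, in which every centralized rule satisfies (5) with $2\alpha=2/3$ for almost every $\theta$.

*Proof:* Take deterministic reports with $g=(1,1,\frac15,\frac15)$ and $C=2$. User 3 hears $\{1\}$, hears $\{4\}$, has fade 0, or has fade 1, with probabilities $\frac13,\frac13,\frac\theta3,\frac{1-\theta}3$. Independently, user 4 hears $\{2\}$, hears $\{3\}$, has fade 1, or has fade 0, with the same four probabilities.

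Put $c=(f(0)-f(1))/3$ and $r=f(0)-c$. Users 1 and 2 have interference-free rate $5r$. Give them equal small cross gains, from users 4 and 3 respectively, so that the loss in rate is $c\zeta$ with $0<\zeta\le1$. Writing $\lambda=5r+c\nu$, we obtain

$$\begin{aligned}
D_1/c&=-\zeta x_4-\nu,& D_3/c&=\theta-x_1-x_4-\nu/5,\\
D_2/c&=-\zeta x_3-\nu,& D_4/c&=1-\theta-x_2-x_3-\nu/5 .
\end{aligned}$$

Let $s=x_3+x_4$. In equilibrium $x_1+x_2=1-s/5$. Suppose that $s>0$. Then $x_1,x_2<1$, so $D_1,D_2\le0$ and $-2\nu\le s$.

If $x_3$ and $x_4$ are both positive, then $0\le(D_3+D_4)/c\le-3s/5$, which is impossible. If $x_3>0=x_4$, then $\nu\ge0$ and $D_2<0$. Hence $x_2=0$ and $x_1\ge4/5>\theta$, so $D_3<0$, again a contradiction. The remaining case is symmetric.

Thus $s=0$ and $x_1+x_2=1$, which forces $\nu=0$. The inequalities $D_3,D_4\le0$ now give the unique profile $x(\theta)=(\theta,1-\theta,0,0)$.

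The law of a slot's observations depends on $\theta$ only when user 3 or user 4 transmits. In that case the Kullback–Leibler divergence between networks $\theta$ and $\theta'$ is $O((\theta-\theta')^2)$. For a confined rule with $\alpha=1/3$, this case has probability at most $2\epsilon t^{-1/3}$ when $t\ge t_0$. By the chain rule, the divergence up to time $T$ is

$$O\big(\epsilon^2T^{-2/3}(t_0+\epsilon T^{2/3})\big)=O(\epsilon^3+t_0T^{-2/3}).$$

Pinsker's inequality gives $(\mathrm H_{1/3})$, and Lemma 4 applies. ■

### E. Hidden Powers

We now hide $\theta$ in the correlation between the rate of user 1 and the powers $\bar a=(a_2,a_3,a_4)$. For $s\in[0,1]$ put

$$x(s)=\big(s,\ \tfrac58-\tfrac s4,\ \tfrac38+\tfrac s4,\ \tfrac58-\tfrac s4\big),$$

and let $\pi_s$ be the law of $\bar a$ under $x(s)$.

*Lemma 5:* There is a family of $\kappa$-weak four-user networks, indexed by $\theta\in I$, with the following properties.

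(a) The equilibrium is unique and has profile $x(\theta)$.

(b) The PU is idle with probability $1/2$, and then reports zero. The channels of users 2–4 are independent of the PU activity and of the channel of user 1.

(c) The parameter affects only the rate of user 1 in idle slots. This rate is $a_1f(m)$, where $m\in\{0,1,2,3\}$ has a conditional law $P_\theta(m\mid\bar a)$ that is positive and polynomial in $\theta$. For every $m$,

$$\sum_{\bar a}\pi_\theta(\bar a)\,\partial_\theta P_\theta(m\mid\bar a)=0.\tag{6}$$

*Proof:* An active PU reports $2(1+a_1+a_2+3a_3+6a_4)$, so $g=(1,1,3,6)$. Take $C=13/2$.

*Channel of user 1.* Let $F_J(s)=E_{\pi_s}f(|a_J|)$. This is a polynomial of degree $|J|$ with leading coefficient $\Delta^{|J|}f(0)\prod_{j\in J}x_j'(s)$. By (3), the signs of these coefficients for

$$J=\{2,3,4\},\ \{2,4\},\ \{2,3\},\ \{2\},\ \{3\}$$

are $-,+,-,+,-$. Every polynomial is a difference of two polynomials that are positive on $I$. Matching the coefficients of $s^3$, $s^2$ and $s$ in turn therefore gives polynomials $c_J(\theta)$, positive on $I$, such that

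$$\sum_Jc_J(\theta)F_J(s)=(\theta-s)^3+\text{a function of }\theta.$$

For $m=0,\dots,3$, define polynomials $d_m$ by

$$d_m'(\theta)=-\sum_Jc_J'(\theta)\,\pi_\theta\{|a_J|=m\},\tag{7}$$

with integration constants that make them positive on $I$. Summing (7) over $m$ shows that $Z=\sum_Jc_J+\sum_md_m$ is constant.

In an idle slot, user 1 hears $J$ with probability $c_J/Z$ and has fade $m$ with probability $d_m/Z$. In an active slot it has fade 0. Then

$$ZP_\theta(m\mid\bar a)=d_m(\theta)+\sum_Jc_J(\theta)\mathbf 1\{|a_J|=m\},$$

and (6) follows from (7).

At the profile $x(s)$, the mean of $f(m)$ in idle slots is $(\theta-s)^3/Z+b(\theta)$ for some polynomial $b$. By (6), its partial derivative in $\theta$ vanishes at $s=\theta$, so $b$ is constant. Consequently

$$R_1(x(s))=\lambda^*+\frac{(\theta-s)^3}{2Z},\tag{8}$$

where $\lambda^*>0$ does not depend on $\theta$.

*The other channels.* User 4 has no cross gains and rate $6\lambda^*$. In each slot user 2 has one interferer, with cross gain $\kappa G_{22}$. It is user 4 with probability $4/5$ and user 1 otherwise. Likewise, the interferer of user 3 has cross gain $\kappa G_{33}$, and is user 2 with probability $4/5$ and user 1 otherwise.

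The average of the rates with and without interference runs continuously from 0 to $\infty$ with the direct gain. With $y_k=2x_k-1$, we can therefore choose $G_{22}$ and $G_{33}$ so that

$$R_2=\lambda^*-b_2(4y_4+y_1),\qquad R_3=3\lambda^*-b_3(4y_2+y_1),$$

for some $b_2,b_3>0$.

*Uniqueness.* The tight constraint is $y_1+y_2+3y_3+6y_4=0$. It gives $|y_4|\le5/6$, so user 4 is indifferent and $\lambda=\lambda^*$. It also gives

$$D_2/b_2=2y_3+\tfrac23y_2-\tfrac13y_1 .$$

Suppose that $D_3$ has sign $\sigma\in\{-1,1\}$. Then $y_3=\sigma$, so $D_2$ has sign $\sigma$ and $y_2=\sigma$. But then $D_3=-b_3(4y_2+y_1)$ has sign $-\sigma$, a contradiction.

Hence $D_3=0$ and $y_2=-y_1/4$. User 2 is then indifferent, so $y_4=-y_1/4$, and the constraint gives $y_3=y_1/4$. Thus $x=x(s)$ with $s=x_1$. By (8), user 1 is best responding exactly when $s=\theta$. ■

*Lemma 6:* This family, padded to any $N\ge4$, satisfies $(\mathrm H_{1/4})$ for distributed rules.

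*Proof:* The proof is given in the Appendix. ■

*Theorem 5:* For every $N\ge4$ there is a family of $\kappa$-weak networks, each with a unique equilibrium, in which every distributed rule satisfies (5) with $2\alpha=1/2$ for almost every $\theta$.

*Proof:* Combine Lemmas 4, 5 and 6. ■

Theorems 2–5 together prove Theorem 1.

## IX. Conclusion

Under Assumptions 1 and 2, the exponent $1/3$ of [1] for the least-norm equilibrium can be improved for at most five users. It is optimal for six users, and cannot be guaranteed for seven or more. For $N\ge4$, accepting any equilibrium removes the dependence on network size. Not observing the rivals' powers then lowers the optimal exponent from $2/3$ to $1/2$.

These are worst-case results. The hard networks use a zero power level and finely tuned fading, and typical networks may be easier. Algorithm 1 establishes attainability for users who follow it, with no bound on its transient. The behavior at the critical exponents and the full picture for $N\le3$ are not settled here.

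## X. Appendix

### A. Proof of Lemma 6

We use the following result of Hadar, Liu, Polyanskiy and Shayevitz [15, eq. (10), from Theorems 4 and 5]. Alice holds $X=(X_t)_{t\le T}$ and Bob holds $Y=(Y_t)_{t\le T}$. The pairs $(X_t,Y_t)$ are i.i.d. pairs of uniform signs with correlation $\rho$. Let $\Pi$ be the transcript, including public coins, of any randomized interactive protocol. Then

$$D\big(P^\rho_{X\Pi}\,\|\,P^0_{X\Pi}\big)\le\rho^2\,I(\Pi;X,Y),\tag{9}$$

where the mutual information is computed at correlation $\rho$.

Fix a $(\theta,\epsilon,t_0)$-confined distributed rule with $\epsilon\le1/8$. Put $\delta=\theta'-\theta$ and $e_t=\epsilon t^{-1/4}$. Then $|\delta|\le e_t$ for $t\le T$, and

$$\delta^2\sum_{t\le T}e_t^2\le2\epsilon^4.\tag{10}$$

All implied constants below depend only on the family. We build a protocol that reproduces network $\theta$ when $\rho=0$, and nearly reproduces network $\theta'$ for a suitable $\rho=O(|\delta|)$.

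*Preparation.* Let $\Psi(\bar a,m)=\pi_\theta(\bar a)\,\partial_\theta P_\theta(m\mid\bar a)$. Its sums over $m$ vanish, and by (6) so do its sums over $\bar a$. With $\chi_i(m)=\mathbf 1\{m=i\}-\mathbf 1\{m=0\}$, it follows that

$$\Psi(\bar a,m)=\sum_{i=1}^3\Psi(\bar a,i)\chi_i(m).\tag{11}$$

Choose a constant $\tau>0$ with $\tau|\Psi|\le1/8$. Let $\pi^t$ be the law of $\bar a$ under $x^t$. For $t\ge t_0$, the first four coordinates of $x^t$ lie in $[1/8,7/8]$. Hence there is a constant $\gamma\in(0,1/2]$ such that $\pi^t(\bar a)P_\theta(m\mid\bar a)\ge\gamma/16$ for all 32 pairs $(\bar a,m)$. The same holds with $\pi_\theta$ in place of $\pi^t$.

*The protocol.* Alice simulates user 1. Bob simulates users 2–4 and draws their fading privately. Each simulated user is given only the observations that it would have in the network. The shared seed is a public coin. The reports will be public, so any added users can be simulated with public coins as well.

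In slot $t$, Alice draws and announces $a_1$. A public coin decides whether the PU is active. If it is, Bob draws and announces $\bar a$, and both parties compute the report and their rates.

If the PU is idle, the report is zero. It remains to generate $\bar a$ for Bob and $m$ for Alice. For $t<t_0$, Bob draws $(\bar a,m)$ from $\pi^tP_\theta$ and announces it. For $t\ge t_0$, a public coin chooses between two methods.

1) With probability $1-\gamma$, Bob draws $(\bar a,m)$ from $(\pi^tP_\theta-\gamma/32)/(1-\gamma)$ and announces it.

2) With probability $\gamma$, a public index $i$ is drawn uniformly from $\{1,2,3\}$. Bob privately draws $\bar a$ with probability $\frac18+\tau Y_t\Psi(\bar a,i)$. Alice privately draws $m$ with probability $\frac14(1+X_t\chi_i(m))$.

The pair $(X_t,Y_t)$ has not been used before slot $t$. By (11), the second method produces the law $\frac1{32}+\frac{\rho\tau}{12}\Psi$. Given the past, the overall law of $(\bar a,m)$ in an idle slot is therefore

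$$\pi^tP_\theta+\frac{\gamma\rho\tau}{12}\Psi.\tag{12}$$

*Accuracy of the simulation.* For $\rho=0$, the simulated play has exactly the law of network $\theta$. Now take $\rho=12\delta/(\gamma\tau)$, which lies in $[-1,1]$ for large $T$. Then (12) equals $\pi^tP_\theta+\delta\Psi$. By Taylor's formula and confinement, it differs from $\pi^tP_{\theta'}$ by $O(|\delta|e_t)$ in each entry.

The entries of $\pi^tP_{\theta'}$ are bounded below, so each slot $t\ge t_0$ contributes divergence $O(\delta^2e_t^2)$. The slots before $t_0$ contribute total variation $O(t_0|\delta|)$. By the chain rule, Pinsker's inequality and (10), the simulated play is within

$$O(\epsilon^2+t_0|\delta|)\tag{13}$$

of network $\theta'$ in total variation.

*Information in the transcript.* Fix a Borel set $F$, and let Alice finish by announcing whether $x_1^T\in F$. Expand $I(\Pi;X,Y)$ by the chain rule. Public coins contribute zero. The messages before slot $t_0$ and the final bit contribute $O(t_0)$.

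Consider any other message. Let $\mu$ be its conditional law given $(X,Y)$ and all earlier variables. Its contribution is at most $E\,D(\mu\|\mu_0)$, for any law $\mu_0$ determined by the preceding transcript. Choose for $\mu_0$ the law that the message would have if $x^t$ were $x(\theta)$. Its entries are bounded below and differ from those of $\mu$ by $O(e_t)$. The contribution is thus $O(e_t^2)$, and

$$I(\Pi;X,Y)=O\Big(t_0+\sum_{t\le T}e_t^2\Big).$$

By (9), (10) and Pinsker's inequality, the probability that $x_1^T\in F$ changes by $O(\epsilon^2+\sqrt{t_0}\,|\delta|)$ between the correlations 0 and $\rho$. Together with (13), this bounds the total variation in $(\mathrm H_{1/4})$ by $O(\epsilon^2+t_0T^{-1/4})$, uniformly in $\theta$, $\theta'$ and the rule. This is at most $\epsilon$ when $\epsilon$ is small and $T$ is large. ■

## References

[1] P. Zhou, Y. Chang and J. A. Copeland, "Reinforcement learning for repeated power control game in cognitive radio networks," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 1, 2012.

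[2] A. S. Poznyak and K. Najim, "Learning through reinforcement for N-person repeated constrained games," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, 2002.

[3] T. Tatarenko and M. Kamgarpour, "Learning generalized Nash equilibria in a class of convex games," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] Y. Cai, H. Luo, C.-Y. Wei and W. Zheng, "Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback," in *Proc. NeurIPS*, 2023.

[5] C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet, "The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback," in *Proc. ICML*, 2025; arXiv:2604.16087.

[6] C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet, "Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier," arXiv:2604.15242, 2026.

[7] S. Hait, P. Li, H. Luo and M. Zhang, "Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions," arXiv:2605.09363, 2026.

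[8] Y. Cheng, J. Sun and B. Feng, "Last-iterate convergence with optimal regret from action counts alone," arXiv:2612.22793, 2026.

[9] D. P. Foster and H. P. Young, "Learning, hypothesis testing, and Nash equilibrium," *Games Econ. Behav.*, vol. 45, 2003.

[10] F. Germano and G. Lugosi, "Global Nash convergence of Foster and Young's regret testing," *Games Econ. Behav.*, vol. 60, 2007.

[11] B. S. R. Pradelski and H. P. Young, "Learning efficient Nash equilibria in distributed systems," *Games Econ. Behav.*, vol. 75, 2012.

[12] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, 1994.

[13] C. Zhang, V. S. Varma, S. Lasaulce and R. Visoz, "Interference coordination via power domain channel estimation," *IEEE Trans. Wireless Commun.*, vol. 16, 2017.

[14] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

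[15] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019. Numbering follows arXiv:1901.09100.

[16] J. Liu, P. Cuff and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] M. Rothschild, "A two-armed bandit theory of market pricing," *J. Econ. Theory*, vol. 9, 1974.

[18] L. Le Cam, "On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates," *Univ. California Publ. Statist.*, vol. 1, 1953.

[19] J. S. Jordan, "Three problems in learning mixed-strategy Nash equilibria," *Games Econ. Behav.*, vol. 5, 1993.

[20] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, 1965.

[21] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
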